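# Sharp existence results for hemivariational-like inequality problems that are nonlinear in the multiplier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hemivariational-like inequality problems in which a trifunction $T(u^*,u,v)$, nonlinear in the multiplier $u^*\in A(u)$, is jointly monotone with a mapping $A$ having convex weakly compact values. We ask on which finite-dimensional sets $A$ must be upper semicontinuous for one multiplier to serve all test points $v$. In a reflexive space, under convexity and semicontinuity assumptions on the data and boundedness or coercivity, polytopes of dimension $r+1$ suffice. Here $r$ is a homological index, bounded by the number of directions in which $T$ fails to be concave in $u^*$. For every smooth nondegenerate trifunction on $\mathbb R^n$ we determine the least sufficient dimension, and every value from $1$ to $n$ occurs. Within this class, for $n\ge2$, ordinary upper hemicontinuity suffices if and only if the linearization of $T$ at $v=u$ is affine in $u^*$.

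**Key Words:** Hemivariational-like inequality, Joint monotonicity, Minty lemma, Hemicontinuity, Morse index

**Mathematics Subject Classification:** Primary 49J40, 47H04; Secondary 47H05, 49J35.

## 1 Introduction

Hemivariational inequalities go back to Panagiotopoulos [1]. They use Clarke's generalized derivative [2] to describe nonsmooth and multi-valued laws. Recently, Mahalik, Nahak and Agarwal [3] proposed a form of these problems in which the value of a set-valued operator enters nonlinearly.

Let $E$ be a real reflexive Banach space, $F$ a real Banach space, and $C\subset E$ a nonempty closed convex set. Consider $A:C\to2^{E^*}$, $T:E^*\times C\times C\to\mathbb R$, a locally Lipschitz function $J:F\to\mathbb R$, a linear operator $\gamma:E\to F$, and mappings $\beta:C\times C\to E$ and $\mu:C\times C\to[-\infty,+\infty]$. Put
$$h_u(v)=J^\circ(\gamma(u);\gamma(\beta(v,u)))+\mu(u,v).$$
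The generalized hemivariational-like inequality problem of [3] reads
$$\text{GHLIP}\quad\begin{cases}\text{find }u\in C\text{ and }u^*\in A(u)\text{ such that}\\ T(u^*,u,v)+h_u(v)\ge0,\quad\forall v\in C.\end{cases}\tag{1.1}$$
We call $u^*$ a *multiplier* and write $\Theta$ for the set of solutions $u$. The multiplier must not depend on $v$. This is known to be attainable in the following situations.

- (i) $A$ is convex-valued and upper semicontinuous (u.s.c.) on segments, and $T$ is linear or quasiconcave in $u^*$. Minty's argument gives a multiplier for each $v$, and a minimax theorem [4] gives a common one. See Shih and Tan [5] for the duality pairing. Trifunction problems were studied by Noor and Oettli [6], who introduced joint monotonicity, and by Lin et al. [7].

- (ii) $E$ is finite-dimensional, and $A$ is convex-valued and u.s.c. on all of $C$. Then Kakutani's theorem makes concavity unnecessary, as in Parida and Sen [8].

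- (iii) $A$ is $H$-hemicontinuous, that is, continuous along segments in the Hausdorff metric. This is the case treated in [3], again without concavity.

In case (iii), every element of $A(u)$ is a multiplier at a solution $u$ (Remark 3.1). A law with a jump, such as the dry friction law $\partial|\cdot|$, is excluded. Case (i) admits such laws but restricts $T$. This suggests a question: *given a trifunction that is nonlinear in the multiplier, how much upper semicontinuity of $A$ does GHLIP need?*

We measure the amount by the dimension $k$ of the polytopes on which $A$ is u.s.c. The standing assumptions are joint monotonicity, convex weakly compact values, and conditions (H) and (T1)–(T3) below.

Theorems 3.1 and 4.1 give existence, for bounded $C$ or under coercivity, when $k=r+1$ and $T(\cdot,u,v)$ has *index* at most $r$. Index zero means quasiconcavity, so $r=0$ corresponds to case (i). The choice $r=\infty$ imposes no concavity and extends case (ii), for jointly monotone data, to reflexive spaces. To our knowledge the intermediate cases have not been considered before.

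Theorem 4.2 is a converse for individual trifunctions. For each smooth nondegenerate $T$ on $\mathbb R^n$, solvability of all such problems on compact sets is equivalent to $k>\kappa(T)$, where $\kappa(T)$ counts the positive eigenvalues of a restricted Hessian. For example, upper hemicontinuity is insufficient in the plane for
$$T(a,u,v)=a_1(v_1-u_1)+(a_2+a_1^2)(v_2-u_2),$$
even under strong joint monotonicity.

Section 2 collects the assumptions and gives criteria for the index. Section 3 proves a Minty lemma and existence for bounded $C$. Section 4 treats unbounded $C$ and the necessary and sufficient condition. Section 5 concludes.

## 2 Preliminaries and Mathematical Background

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. Subsets of $E^*$ carry the weak topology. A polytope is the convex hull of a finite set, and smooth means $C^\infty$. By the Eberlein–Šmulian theorem, a sequentially weakly closed subset of a weakly compact set is weakly closed. Hence sequentially weakly continuous functions are continuous on weakly compact sets.

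The assumptions on the perturbation are taken from [3].

- **(H)** $\gamma$ is compact. The mapping $\beta$ is affine in its first argument and weakly continuous in its second, and $\beta(u,u)=0$. The function $\mu(u,\cdot)$ has convex epigraph, $\mu(\cdot,v)$ is weakly u.s.c., and $\mu(u,u)=0$.

Recall that $J^\circ$ is finite, jointly u.s.c., and sublinear in the direction [2]. Thus (H) implies that $h_u$ is convex, $h_u(u)=0$, and $u\mapsto h_u(v)$ is sequentially weakly u.s.c.

On the trifunction we impose the following conditions.

- **(T1)** $T(a,u,\cdot)$ is convex and lower semicontinuous, and $T(a,u,u)=0$.
- **(T2)** $T(\cdot,u,v)$ is sequentially weakly continuous.
- **(T3)** If $a_i\rightharpoonup a$ and $u_i\to u$, then $\limsup_i T(a_i,u_i,v)\le T(a,u,v)$.

In [3, Theorem 3.1], $T$ is convex in $v$, antisymmetric in $(u,v)$, and sequentially weakly u.s.c. in $(a,u)$. Those assumptions imply (T1)–(T3). We shall not need antisymmetry.

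**Definition 2.1.** ([6, 3]). $T$ and $A$ are *jointly monotone* if $T(u^*,u,v)+T(v^*,v,u)\le0$ whenever $u^*\in A(u)$ and $v^*\in A(v)$.

**Definition 2.2.** Let $k\in\{1,2,\dots,\infty\}$. The mapping $A$ is *$k$-hemicontinuous* if its values are nonempty, convex and weakly compact, and its restriction to every polytope in $C$ of dimension at most $k$ is u.s.c.

For $k=1$ this is upper hemicontinuity. Real functions continuous on $k$-dimensional flats are studied in [9].

Let $\widetilde H_j$, $j\ge0$, denote reduced singular homology with rational coefficients. These groups vanish for the empty set.

**Definition 2.3.** Let $D$ be a convex set and let $\varphi:D\to\mathbb R$ be continuous on polytopes. The *index* $\operatorname{ind}(\varphi;D)$ is the least integer $r\ge0$ such that
$$\widetilde H_j(\{a\in K:\varphi(a)>c\})=0$$
for all $j\ge r$, all $c\in\mathbb R$ and all polytopes $K\subset D$. If there is no such integer, the index is $\infty$.

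Taking segments for $K$ shows that the index is zero exactly when $\varphi$ is quasiconcave.

**Lemma 2.1.** ([10, Theorem 10.7 and Corollary 10.8.1]). *Let $D$ be a relatively open convex set of finite dimension.*

- (i) *If $Y$ is a compact Hausdorff space and $f:Y\times D\to\mathbb R$ is continuous in the first variable and convex in the second, then $f$ is continuous.*
- (ii) *If $f_i,f:D\to\mathbb R$ are convex and $\limsup_i f_i\le f$ pointwise, then $\limsup_i f_i(v_i)\le f(v)$ whenever $v_i\to v$ in $D$.*

**Lemma 2.2.** ([11]). *Let $C$ be weakly compact and let $M(v)\subset C$, $v\in C$, be weakly closed sets. If $\operatorname{co}\{v_1,\dots,v_m\}\subset\bigcup_iM(v_i)$ for every finite family, then $\bigcap_{v\in C}M(v)\ne\emptyset$.*

The next lemma bounds the index. Its proof follows the Morse-theoretic method of Andreotti and Frankel (see [12, §7]). For $r=0$, part (b) is the second-order test for quasiconcavity [13].

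**Lemma 2.3.** *A continuous function $\varphi:\mathbb R^m\to\mathbb R$ has index at most $r$ in each of the following cases.*

- (a) *$\varphi$ is smooth, and $D^2\varphi(a)$ has at most $r$ positive eigenvalues at every $a$.*
- (b) *$\varphi$ is smooth and has no critical points, and the restriction of $D^2\varphi(a)$ to $\ker D\varphi(a)$ has at most $r$ positive eigenvalues at every $a$.*
- (c) *$\varphi$ is concave on every translate of a fixed subspace of codimension at most $r$.*

*Proof.* Let $z\neq0$ be a reduced $j$-cycle in $K\cap\{\varphi>c\}$, where $K$ is a polytope and $j\ge r$. Choose $\varepsilon>0$ with $\varphi\ge c+3\varepsilon$ on the support of $z$.

Consider (a) and (b) first. Let $\pi$ be the nearest-point projection onto $K$, and let $K'$ be a compact neighbourhood of $K$ on which $|\varphi-\varphi\circ\pi|<\varepsilon$. It suffices to show that $z$ bounds in $K'\cap\{\varphi\ge c+\varepsilon\}$, since we can then apply $\pi$.

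Choose a smooth strongly convex function $q\ge-1$ with $K\subset\Omega:=\{q<0\}\subset K'$. To obtain it, mollify $\operatorname{dist}(\cdot,K)$, add a small multiple of $|a|^2$, and subtract a small constant. The function $\theta=-\log(-q)$ is nonnegative on $\Omega$, and both $\theta$ and $|\nabla\theta|$ tend to $\infty$ at $\partial\Omega$. Since $D^2\theta\ge D^2q/|q|$ and $\nabla\theta=\nabla q/|q|$, there is $\delta>0$ with $D^2\theta>\delta|\nabla\theta|I$ on $\Omega$.

For $\lambda>0$ put
$$e=\exp(-\lambda(\varphi-c-3\varepsilon)),\qquad\psi=\theta+e.$$
At a critical point of $\psi$ we have $\nabla\theta=\lambda e\nabla\varphi$. Hence, at such a point and for $w\ne0$,
$$D^2\psi[w,w]>\lambda e\left(\delta|\nabla\varphi||w|^2+\lambda\langle\nabla\varphi,w\rangle^2-D^2\varphi[w,w]\right).\tag{2.1}$$
In case (a), the bracket is nonnegative on a subspace of codimension at most $r$.

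In case (b), let $|\nabla\varphi|\ge m_0>0$ and $\|D^2\varphi\|\le B$ on $\overline\Omega$. Take a subspace $N$ of codimension at most $r$ in $\ker D\varphi$ on which $D^2\varphi\le0$. For $w=w'+s\nabla\varphi/|\nabla\varphi|$ with $w'\in N$, the bracket is at least
$$\delta m_0|w'|^2-2B|w'||s|+(\lambda m_0^2-B)s^2.$$
This is nonnegative for large $\lambda$, independently of the point. Thus in both cases, for large $\lambda$, the Hessian at each critical point of $\psi$ is positive definite on a subspace of codimension at most $r$.

Put $M_0=1+\max_K\theta$ and also require $e^{2\lambda\varepsilon}>M_0+3$. By Sard's theorem, there is an arbitrarily small linear function $\ell$, with $|\ell|<1$ on $\Omega$, such that $\psi+\ell$ is a Morse function. Since $|\nabla\psi|\to\infty$ at $\partial\Omega$, its critical points are finite in number and, for small $\ell$, close to those of $\psi$. Their Morse indices are therefore at most $r$.

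Take a regular value $M\in(M_0+1,M_0+2)$. The set $\Omega_M=\{\psi+\ell\le M\}$ contains the support of $z$ and lies in $K'\cap\{\varphi\ge c+\varepsilon\}$. By [12, §3], $\Omega$ is obtained from $\Omega_M$, up to homotopy, by attaching cells of dimension at most $r$. As $\Omega$ is convex,
$$\widetilde H_j(\Omega_M)\cong H_{j+1}(\Omega,\Omega_M)=0.$$
This proves (a) and (b).

In case (c), a mollification $\varphi_1$ of $\varphi$ satisfies (a), and we may assume $|\varphi_1-\varphi|<\varepsilon$ on $K$. Then $z$ lies and bounds in $K\cap\{\varphi_1>c+\varepsilon\}\subset K\cap\{\varphi>c\}$. $\square$

**Remark 2.1.** The index involves only finite-dimensional sections, so Lemma 2.3 also applies in $E^*$. Under (T2), we have $\operatorname{ind}(T(\cdot,u,v);A(u))\le r$ if $T(\cdot,u,v)$ is concave along a subspace of codimension $r$. The same bound holds, with no concavity, if $\dim A(u)\le r$.

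## 3 Existence results for GHLIP with bounded constraint set

The following lemma takes the place of the minimax theorem. For $r=0$ it is a case of Sion's theorem [4]. For $r=\infty$ it is a fixed point statement of the kind used by Ha [14]. The proof uses chain approximation, in the tradition of the Eilenberg–Montgomery theorem [15]. The hypothesis supplies the chains in dimensions up to $r$, and the index supplies the others.

**Lemma 3.1.** *Let $0\le r\le\infty$, let $K\subset E^*$ be nonempty, convex and weakly compact, and let $P$ be a polytope. Let $f:K\times P\to\mathbb R$ be continuous and convex in its second variable, with $\operatorname{ind}(f(\cdot,v);K)\le r$ for all $v\in P$.*

*Suppose that, for every $\eta>0$ and every finite union $X\subset P$ of simplices of dimension at most $r$, there is a continuous map $s$ from $X$ into a polytope in $K$ such that*
$$f(s(v),v)>-\eta,\quad\forall v\in X.\tag{3.1}$$
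*Then some $a\in K$ satisfies $f(a,v)\ge0$ for all $v\in P$.*

*Proof.* Suppose not. The open sets $\{a:f(a,v)<-\delta\}$, with $v\in P$ and $\delta>0$, cover $K$. A finite subcover, a partition of unity and convexity give $\delta>0$ and a continuous map $p:K\to P$ with
$$f(a,p(a))<-\delta,\quad\forall a\in K.\tag{3.2}$$
Put $d=\dim P$ and $\eta=\delta/(d+4)$. Choose a triangulation $\mathcal P$ of $P$ such that every $f(a,\cdot)$ has oscillation less than $\eta$ on every simplex. Let $X$ be its $r$-skeleton, and take $s:X\to K_0$ as in (3.1), where $K_0\subset K$ is a polytope.

For $\sigma\in\mathcal P$ with barycentre $b_\sigma$, define
$$U_\sigma=\{a\in K_0:f(a,b_\sigma)>-(\dim\sigma+2)\eta\}.$$
Then $U_\tau\subset U_\sigma$ when $\tau$ is a face of $\sigma$, and $s(\sigma)\subset U_\sigma$ when $\dim\sigma\le r$.

Order the vertices of $\mathcal P$. We construct an augmentation-preserving chain map $S$ from the simplicial chains of $\mathcal P$ to the singular chains of $K_0$, with $S(\sigma)$ supported in $U_\sigma$. For $\dim\sigma\le r$, put $S(\sigma)=s|_\sigma$. If $\dim\sigma=j+1>r$, then by induction $S(\partial\sigma)$ is a reduced $j$-cycle in $U_\sigma$. Since $j\ge r$, it bounds there. Let $S(\sigma)$ be a chain in $U_\sigma$ with this boundary.

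Next we pass from singular chains of $P$ back to simplicial chains. Call a singular simplex $\alpha$ *small* if its image lies in the open star of some vertex. Subdivision gives an augmentation-preserving chain map $\mathrm{Sd}$ into small chains which does not enlarge supports [16, proof of Proposition 2.21].

For small $\alpha$, the vertices whose open stars contain its image span a simplex $\Delta(\alpha)$. Let $N(\alpha)$ consist of the simplices containing $\Delta(\alpha)$, together with their faces. This subcomplex is a cone, and $N(\alpha')\subset N(\alpha)$ for each face $\alpha'$ of $\alpha$. Induction on dimension therefore gives an augmentation-preserving chain map $\Pi$ from small chains to simplicial chains, with $\Pi(\alpha)$ supported in $N(\alpha)$.

The chain map $\Pi\circ\mathrm{Sd}\circ p_\#\circ S$ has Lefschetz number $1$, because $P$ is acyclic. By the Hopf trace formula, some simplex $\sigma$ occurs in its own image. Hence $\sigma\in N(\alpha)$ for a small $\alpha$ whose image lies in $p(U_\sigma)$.

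Choose $a\in U_\sigma$ with $p(a)$ in the image of $\alpha$, and choose a vertex $w$ of $\Delta(\alpha)$. The points $p(a)$ and $w$ lie in a common simplex, and so do $w$ and $b_\sigma$. Thus
$$f(a,p(a))>f(a,b_\sigma)-2\eta>-(d+4)\eta=-\delta,$$
contrary to (3.2). $\square$

**Proposition 3.1.** *Assume (H) and (T1)–(T3), and let $T$ and $A$ be jointly monotone. Suppose that, for some $0\le r\le\infty$, the mapping $A$ is $(r+1)$-hemicontinuous and*
$$\operatorname{ind}(T(\cdot,u,v);A(u))\le r,\quad\forall u,v\in C.\tag{3.3}$$
*Then, for each $u\in C$, the following are equivalent:*

- (i) *there is $u^*\in A(u)$ with $T(u^*,u,v)+h_u(v)\ge0$ for all $v\in C$;*
- (ii) *$T(v^*,v,u)\le h_u(v)$ for all $v\in C$ and $v^*\in A(v)$.*

*Proof.* Joint monotonicity gives (i)$\Rightarrow$(ii). Assume (ii), so that $h_u>-\infty$ on $C$. Put
$$K=A(u),\qquad f(a,v)=T(a,u,v)+h_u(v),\qquad v_t=u+t(v-u).$$

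**Step 1.** We reduce the problem to a polytope on which $f$ is continuous. By compactness of $K$ and (T2), it suffices to solve finitely many inequalities $f(a,v_i)\ge0$ with $h_u(v_i)<\infty$. Let $D$ be the relative interior of $\operatorname{co}\{v_i\}$, and fix $\bar v\in D$. For $0<\delta<1$, the points $(1-\delta)v_i+\delta\bar v$ span a polytope in $D$. If $a_\delta\in K$ satisfies $f(a_\delta,\cdot)\ge0$ on that polytope, then
$$(1-\delta)f(a_\delta,v_i)+\delta f(a_\delta,\bar v)\ge0.$$
A weak subsequential limit of $a_\delta$ as $\delta\to0$ then solves the finite system.

It is therefore enough to verify the hypotheses of Lemma 3.1 on an arbitrary polytope $P\subset D$. Let $X$ and $\eta$ be as in that lemma. The cone
$$\widehat X=\{v_t:v\in X,\ 0\le t\le1\}$$
is a finite union of polytopes of dimension at most $r+1$. Hence $A$ is u.s.c. on $\widehat X$, and $A(\widehat X)$ lies in a closed ball $Y\subset E^*$. By Lemma 2.1(i), $f$ is continuous on $Y\times D$.

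**Step 2.** We show that, for all small $t>0$,
$$f(b,v)>-\eta/2,\quad\forall v\in X,\ \forall b\in A(v_t).\tag{3.4}$$
For $b\in A(v_t)$, condition (ii) gives $T(b,v_t,u)\le h_u(v_t)\le t\,h_u(v)$. Also, by (T1),
$$0=T(b,v_t,v_t)\le(1-t)T(b,v_t,u)+tT(b,v_t,v).$$
Consequently,
$$T(b,v_t,v)+(1-t)h_u(v)\ge0.\tag{3.5}$$
If (3.4) fails for arbitrarily small $t$, there are $t_i\to0$, $w_i\to w$ in $X$, and $b_i\in A(u+t_i(w_i-u))$ with $b_i\rightharpoonup b$ and $f(b_i,w_i)\le-\eta/2$. Continuity gives $f(b,w)\le-\eta/2$. On the other hand, (3.5), (T3) and Lemma 2.1(ii) give $f(b,w)\ge0$. This contradiction proves (3.4).

**Step 3.** We construct $s$ by Cellina's approximation argument [17]. By uniform continuity on $Y\times P$, there are $\delta_0>0$ and a convex, symmetric, weakly open neighbourhood $V$ of zero such that
$$|f(a,v)-f(a',v')|<\eta/2\quad\text{if }a-a'\in2V,\ \|v-v'\|<\delta_0.\tag{3.6}$$
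Since $A|_{\widehat X}$ is u.s.c. at $u$, we can fix $t>0$ such that (3.4) holds and $B(v):=A(v_t)\subset K+V$ for all $v\in X$.

For each $x\in X$, choose $0<\delta_x<\delta_0$ such that $B(v)\subset B(x)+V$ whenever $v\in X$ and $\|v-x\|<2\delta_x$. Cover $X$ by finitely many open balls with centres $x_i$ and radii $\delta_{x_i}$, and take a subordinate partition of unity $(\chi_i)$. Choose $a_i\in K\cap(B(x_i)+V)$ and put $s=\sum_i\chi_ia_i$.

Fix $v\in X$. Among the indices with $\chi_i(v)>0$, let $j$ have the largest radius. For each of these indices, $\|x_i-x_j\|<2\delta_{x_j}$, so $a_i\in B(x_j)+2V$. This set is convex, and hence $s(v)-b\in2V$ for some $b\in B(x_j)$. By (3.6) and (3.4),
$$f(s(v),v)>f(b,x_j)-\eta/2>-\eta.$$
Thus (3.1) holds, and Lemma 3.1 completes the proof. $\square$

**Theorem 3.1.** *Under the assumptions of Proposition 3.1, if $C$ is bounded, then $\Theta$ is nonempty and weakly compact. In particular, no index condition is needed when $A$ is $\infty$-hemicontinuous.*

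*Proof.* As in [3], we apply the KKM lemma to the Minty problem. For $v\in C$, put
$$M(v)=\{u\in C:T(v^*,v,u)\le h_u(v)\ \text{for all }v^*\in A(v)\}.$$
By (T1) and (H), this set is sequentially weakly closed. Since $C$ is weakly compact, $M(v)$ is weakly closed.

Suppose that a convex combination $u=\sum_i\lambda_iv_i$ lies in none of the sets $M(v_i)$. Fix $u^*\in A(u)$. There are $v_i^*\in A(v_i)$ with
$$h_u(v_i)<T(v_i^*,v_i,u)\le-T(u^*,u,v_i).$$
Convexity now gives
$$0=h_u(u)<-\sum_i\lambda_iT(u^*,u,v_i)\le0,$$
which is impossible. By Lemma 2.2, the weakly compact set $\bigcap_vM(v)$ is nonempty. It equals $\Theta$ by Proposition 3.1. $\square$

**Remark 3.1.** In the setting of [3, Proposition 3.1], let $u$ be a solution and let $a\in A(u)$ be arbitrary. For each $v$, $H$-hemicontinuity provides $b_t\in A(v_t)$ with $b_t\to a$. Inequality (3.7) of [3] states that $T(b_t,u,v)+h_u(v)\ge0$. Passing to the limit shows that $a$ is a multiplier.

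By contrast, for $C=[-1,1]$, $A=\partial|\cdot|$, $T=a(v-u)$ and $h_u=0$, only one point of $A(0)=[-1,1]$ is a multiplier. Theorem 3.1 covers such laws. It does not contain the theorem of [3], which allows nonconvex values and needs no index bound.

As an application, monotonicity forces certain nonlinear images of convex sets to be convex.

**Corollary 3.1.** *Let $g:E^*\to E^*$ be sequentially weak-to-weak continuous, with $\operatorname{ind}(\langle g(\cdot),v\rangle;E^*)\le r\le\infty$ for all $v\in E$. Let $A:E\to2^{E^*}$ be $(r+1)$-hemicontinuous. If $g\circ A$ is monotone, then it is maximal monotone. In particular, every set $g(A(u))$ is convex.*

*Proof.* Suppose that $\langle g(v^*)-f^*,v-u\rangle\ge0$ for all $v\in E$ and $v^*\in A(v)$. Apply Proposition 3.1 with $T(a,u,v)=\langle g(a),v-u\rangle$ and $h_u(v)=\langle f^*,u-v\rangle$. It gives $u^*\in A(u)$ with $\langle g(u^*)-f^*,v-u\rangle\ge0$ for all $v\in E$. Hence $f^*=g(u^*)$. $\square$

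## 4 Unbounded constraint sets and a necessary and sufficient condition

The coercivity condition and truncation argument of [3, Theorem 4.1] carry over.

**Theorem 4.1.** *Let the assumptions of Proposition 3.1 hold. Suppose that there are $u_0\in C$ and $R_0>0$ with the following property: for every $u\in C$ with $\|u-u_0\|>R_0$, there is $v_0\in C$ such that $\|v_0-u_0\|<\|u-u_0\|$ and*
$$T(u^*,u,v_0)+h_u(v_0)\le0,\quad\forall u^*\in A(u).$$
*Then $\Theta\ne\emptyset$.*

*Proof.* Fix $R>R_0$. Theorem 3.1 gives a solution $(u,u^*)$ on $C_R=\{v\in C:\|v-u_0\|\le R\}$. The convex function $f=T(u^*,u,\cdot)+h_u$ is nonnegative on $C_R$. It vanishes at a point $v_0$ with $\|v_0-u_0\|<R$: use $u$ itself if $\|u-u_0\|<R$, and the coercivity condition otherwise. If $f(v)<0$ for some $v\in C$, then $f<0$ on the segment $(v_0,v]$. This segment meets $C_R$, a contradiction. $\square$

From now on, $E=E^*=\mathbb R^n$ with the Euclidean norm.

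**Definition 4.1.** Let $T$ be smooth on $(\mathbb R^n)^3$, convex in its third argument, and such that $T(a,u,u)=0$. Put
$$G(a,u)=\nabla_vT(a,u,v)\big|_{v=u}.$$
We call $T$ *nondegenerate* if $D_aG(a,u)$ is invertible for all $a,u$. In that case, consider the functions $\varphi=\langle G(\cdot,u),\nu\rangle$ with $\nu\ne0$. Let $\kappa(T)$ be the maximum, over all $a,u,\nu$, of the number of positive eigenvalues of $D^2\varphi(a)$ restricted to $\ker D\varphi(a)$.

Thus $0\le\kappa(T)\le n-1$. Geometrically, $\kappa(T)$ is the largest number of principal curvatures of one sign of the preimage of a hyperplane under a map $G(\cdot,u)$.

**Theorem 4.2.** *Let $T$ be a nondegenerate trifunction on $\mathbb R^n$, and let $k\ge1$ be an integer. The following are equivalent.*

- (i) *$k>\kappa(T)$.*
- (ii) *GHLIP has a solution whenever $C$ is compact, (H) holds, and $A$ is $k$-hemicontinuous and jointly monotone with $T$.*
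- (iii) *GHLIP has a solution whenever $C$ is a closed ball, $h_u(v)=\langle f^*,u-v\rangle$ for some $f^*\in\mathbb R^n$, and $A$ is a $k$-hemicontinuous mapping which is single-valued and smooth away from the centre and satisfies*
$$T(u^*,u,v)+T(v^*,v,u)\le-|u-v|^2,\quad\forall u^*\in A(u),\ v^*\in A(v).\tag{4.1}$$

*Proof.* Assume (i), and put $\widetilde T(a,u,v)=\langle G(a,u),v-u\rangle$. Convexity gives $\widetilde T\le T$. Hence $\widetilde T$ is jointly monotone with $A$, and a solution for $\widetilde T$ is a solution for $T$. The trifunction $\widetilde T$ satisfies (T1)–(T3). By Lemma 2.3(b), it satisfies (3.3) with $r=\kappa(T)$, the case $v=u$ being trivial. Theorem 3.1 now gives (ii). Clearly (ii) implies (iii).

Suppose that $k\le\kappa(T)$. We construct a counterexample to (iii) in five steps.

Choose $a_0,u_0,\nu$ and a $k$-dimensional subspace $V\subset\ker D\varphi(a_0)$ on which $D^2\varphi(a_0)$ is positive definite, where $\varphi=\langle G(\cdot,u_0),\nu\rangle$. Put $f^*=G(a_0,u_0)$. Translate $u$ and $v$, and subtract $\langle f^*,v-u\rangle$ from $T$. This does not affect (4.1). We may thus assume that $u_0=0$, $G(a_0,0)=0$ and $h_u=0$.

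**Step 1.** We construct a convex set $K$ whose image under $g=G(\cdot,0)$ is not convex. The space $W=Dg(a_0)V$ has dimension $k$, and $\nu\in W^\perp$. Write $p=(x,z)\in W\oplus W^\perp$, and put
$$q(p)=\langle\nu,z\rangle+\Lambda|z|^2.$$
The Hessian of $q\circ g$ at $a_0$ is $D^2\varphi(a_0)$ plus $\Lambda$ times a positive semidefinite form with kernel $V$. It is therefore positive definite for large $\Lambda>0$. The Hessian of $|g|^2$ at $a_0$ is also positive definite.

Fix such a $\Lambda$. Choose $\varepsilon>0$ and an open ball $O$ about $a_0$ on which both $|g|^2$ and $q\circ g-\varepsilon|g|^2$ are convex. After shrinking $O$, the implicit function theorem gives $\rho>0$ such that, for $|p|,|u|<2\rho$, the equation $G(a,u)=p$ has exactly one solution $a=\alpha(p,u)$ in $O$, and $\alpha$ is smooth. Define
$$Q=\{p:|p|\le\rho,\ q(p)\le0\},$$
$$S=\{p:|p|\le\rho,\ q(p)+\varepsilon(\rho^2-|p|^2)\le0\}.$$
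Then $Q$ is compact and convex, and
$$\emptyset\ne Q\cap\{|p|=\rho\}\subset S\subset Q,\qquad0\in Q\setminus S.\tag{4.2}$$
The set $K=\alpha(S,0)=\{a\in O:g(a)\in S\}$ is nonempty and compact. It is convex, being an intersection of sublevel sets of two convex functions on $O$.

**Step 2.** We construct a convex potential. Write $u=(\xi,\zeta)\in W\oplus W^\perp$, identify $W$ with $\mathbb R^k$, and put
$$m(\zeta)=(|\zeta|^2,|\zeta|^4,\dots,|\zeta|^{2k}),\qquad\Phi_w(u)=(\xi-m(\zeta),\zeta)+|u|^{2k+2}w$$
for $w\in\mathbb R^n$ with $|w|\le1$. The term $m(\zeta)$ plays the role of the parabola in the classical examples of discontinuous functions that are continuous on lines (see [9]).

Let $\sigma_Q$ be the support function of $Q$, and let $\chi$ be a smooth probability density supported in the unit ball. Define
$$\phi(u)=\int\sigma_Q(\Phi_w(u))\chi(w)\,dw+\frac L2|u|^2.$$
The substitution $y=\Phi_w(u)$ shows that $\phi$ is smooth for $u\ne0$. The function $\sigma_Q$ is Lipschitz, and $D\Phi_w(u)=I+O(|u|)$ uniformly in $w$. Differentiation under the integral therefore gives
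$$\nabla\phi(u)=\int\nabla\sigma_Q(\Phi_w(u))\chi(w)\,dw+O(|u|),\quad u\ne0.\tag{4.3}$$
Here $\nabla\sigma_Q(y)$ exists for almost every $y$ and maximizes $\langle y,\cdot\rangle$ on $Q$.

On the unit ball, the Hessians of the functions $\langle p,\Phi_w(\cdot)\rangle$, for $p\in Q$ and $|w|\le1$, have a common bound $c_1$. Taking the supremum over $p$ and integrating shows that $\phi-\frac{L-c_1}2|\cdot|^2$ is convex there. By Taylor's formula, there is $c_2\ge0$ with
$$T(a,u,v)\le\langle G(a,u),v-u\rangle+c_2|v-u|^2,\quad a\in O,\ |u|,|v|\le1.\tag{4.4}$$
Set $L=c_1+2c_2+1$. On the open unit ball we then have
$$\langle p-p',u-v\rangle\ge(2c_2+1)|u-v|^2,\quad p\in\partial\phi(u),\ p'\in\partial\phi(v).\tag{4.5}$$
Moreover, $\phi(u)=\sigma_Q(u)+O(|u|^2)$, so $\partial\phi(0)=Q$.

**Step 3.** We define $A$. By (4.3), there is a closed ball $C$ about zero, of radius less than $\min\{1,2\rho\}$, such that $|\nabla\phi|<2\rho$ on $C\setminus\{0\}$. Put
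$$A(0)=K,\qquad A(u)=\{\alpha(\nabla\phi(u),u)\}\quad(u\ne0).$$
Then $G(a,u)\in\partial\phi(u)$ whenever $a\in A(u)$. Thus (4.4) and (4.5) imply (4.1).

**Step 4.** We prove that $A$ is $k$-hemicontinuous. Only the origin needs attention. Let $Z$ be a linear subspace of dimension at most $k$. We claim that there is $c>0$ with
$$|\xi-m(\zeta)|\ge c|u|^{2k}\quad\text{for all small }u=(\xi,\zeta)\in Z.\tag{4.6}$$
If the projection $Z\to W$ is onto, it is an isomorphism. Then $|\xi|$ is comparable to $|u|$, and (4.6) follows from $m(\zeta)=O(|u|^2)$.

Otherwise, some unit vector $e\in W$ is orthogonal to every $\xi$ arising from $Z$. When $|\xi|\ge|u|/2$, the preceding estimate still applies. When $|\zeta|\ge|u|/2$, use
$$|\xi-m(\zeta)|\ge|\langle e,m(\zeta)\rangle|.$$
Since $\langle e,m(\zeta)\rangle$ is a nonzero polynomial in $|\zeta|$ of degree at most $2k$, (4.6) follows again.

Now let $u_i=(\xi_i,\zeta_i)\to0$ in $(Z\cap C)\setminus\{0\}$. After passing to a subsequence,
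$$\frac{u_i}{|u_i|}\to e_0,\qquad\frac{\xi_i-m(\zeta_i)}{|\xi_i-m(\zeta_i)|}\to\omega.$$
Uniformly for $|w|\le1$, the direction of $\Phi_w(u_i)$ tends to $e_0$. By (4.6), its $W$-component is eventually nonzero, and the direction of that component tends uniformly to $\omega$.

The function $q$ does not depend on $x$. Hence, if $y$ has a nonzero $W$-component $y'$, every maximizer $(x,z)$ of $\langle y,\cdot\rangle$ on $Q$ satisfies $x=\sqrt{\rho^2-|z|^2}\,y'/|y'|$.

Take any $|w_i|\le1$ and any maximizers $p_i$ for $y=\Phi_{w_i}(u_i)$. Every cluster point $(x,z)$ of $(p_i)$ maximizes $\langle e_0,\cdot\rangle$ on $Q$ and satisfies
$$x=\sqrt{\rho^2-|z|^2}\,\omega.\tag{4.7}$$
All maximizers of $\langle e_0,\cdot\rangle$ have the same $z$-component. Otherwise the midpoint of two of them would satisfy $|p|<\rho$ and $q(p)<0$, and would be interior to $Q$.

Thus (4.7) determines a single cluster point $\bar p$, independent of the choices of $w_i$ and $p_i$. The maximizers therefore converge to $\bar p$ uniformly in $w$, and (4.3) gives $\nabla\phi(u_i)\to\bar p$. Since $|\bar p|=\rho$, (4.2) yields $\bar p\in S$. Hence
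$$\alpha(\nabla\phi(u_i),u_i)\to\alpha(\bar p,0)\in A(0).$$
Every sequence tending to zero in $(Z\cap C)\setminus\{0\}$ has such a subsequence. So $A|_{Z\cap C}$ is u.s.c. at zero.

**Step 5.** We show that there is no solution. Suppose that $a\in A(u)$ and $T(a,u,v)\ge0$ for all $v\in C$. Differentiating along the segment from $u$ to $0$ gives $\langle G(a,u),u\rangle\le0$. Since $0\in\partial\phi(0)$, inequality (4.5) forces $u=0$.

The function $T(a,0,\cdot)$ then has a minimum at the interior point $0$, so $g(a)=0$. But $g(A(0))=S$ and $0\notin S$. This contradiction shows that (iii) fails. $\square$

**Remark 4.1.** In this construction, $g(A(0))$ contains the two points $\pm(\rho\omega,0)$ for any unit vector $\omega\in W$. Hence, for each $v\in C$, some $a\in A(0)$ satisfies $T(a,0,v)\ge\langle g(a),v\rangle\ge0$. The only thing that fails is the independence of the multiplier from $v$.

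**Corollary 4.1.** *Let $n\ge2$ and let $T$ be nondegenerate. Statement (ii) of Theorem 4.2 holds with $k=1$ if and only if $G(\cdot,u)$ is affine for every $u$.*

*Proof.* If these maps are affine, then $\kappa(T)=0$. Conversely, suppose that $\kappa(T)=0$, and fix $g=G(\cdot,u)$ and $\nu\ne0$. By Lemma 2.3(b), both functions $\pm\langle g,\nu\rangle$ are quasiconcave. Each nonempty level set is therefore a closed convex smooth hypersurface without boundary, hence a hyperplane. Distinct level sets are disjoint, so these hyperplanes are parallel.

It follows that $Dg(a)^{\mathsf T}\nu$ is parallel to $Dg(0)^{\mathsf T}\nu$ for every $\nu$. Thus $Dg(a)=\lambda(a)Dg(0)$ for a scalar function $\lambda$. The map $\tilde g=Dg(0)^{-1}g$ satisfies $\partial_j\tilde g_i=\lambda\delta_{ij}$. Choosing $i\ne j$ gives $\partial_j\lambda=\partial_i\partial_j\tilde g_i=0$. Hence $g$ is affine. $\square$

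**Example 4.1.** For $1\le r\le n-1$, let
$$T(a,u,v)=\langle a,v-u\rangle+(a_1^2+\dots+a_r^2)(v_n-u_n).$$
This trifunction is nondegenerate and satisfies all assumptions made on $T$ in [3]. The Hessian of $\langle G(\cdot,u),\nu\rangle$ is $2\nu_n\operatorname{diag}(I_r,0)$. Thus (3.3) holds by Lemma 2.3(a), and $\kappa(T)\le r$. Taking $a=0$ and $\nu=e_n$ gives $\kappa(T)=r$.

Consequently, for no integer $r\ge1$ can $r+1$ be replaced by $r$ in Theorem 3.1. When $r=n-1$, even upper semicontinuity on every hyperplane is insufficient.

## 5 Conclusions

For jointly monotone data with convex weakly compact values, concavity in the multiplier can be traded for continuity of the operator. Under the assumptions of Theorems 3.1 and 4.1, each direction in which concavity fails costs at most one further dimension of upper semicontinuity. For smooth nondegenerate trifunctions on $\mathbb R^n$, the least sufficient dimension is exactly $\kappa(T)+1$. Two questions are left open.

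- (i) What is the exact threshold for an individual trifunction when $D_aG$ may be singular?
- (ii) Does Theorem 3.1 have an analogue with the same dimension bound for mappings with acyclic values?
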